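# Distributional Effects without a Valid Instrument: An Order Condition on Quantile Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control function estimators of censored quantile models begin by computing the control variable from an instrument that is assumed to be excluded and exogenous. This paper asks whether that step is needed when the outcome equation holds at several quantile levels.

We let the control variable be an unknown $k$-dimensional function of the observables and assume that nothing is independent of it. Suppose the control function is curved across $L$ levels, and $e\le k$ relevant but possibly endogenous variables are excluded. Barring collinearity, linear quantile coefficients are identified when $L+e\ge 2k+1$, and this bound is sharp. With one endogenous regressor, two levels replace the exogeneity of the instrument and three replace the instrument itself. For nonparametric additive effects, $(k+1)(k+1-e)$ levels suffice, so four replace one instrument. We show that three do not. For the linear model we give a $\sqrt n$-normal estimator with no first-stage regression, and a valid weighted bootstrap.

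**Key words:** Distributional effects, censored quantile regression, control function, invalid instrument

**JEL code:** C14, C21, C24, C26

## 1 Introduction

A standard way to estimate distributional effects of a continuous endogenous regressor is to recover a control variable $V$ from a first-stage equation and add it to a quantile regression. Lee (2007) and Imbens and Newey (2009) develop this approach. Blundell and Powell (2007) and Chernozhukov, Fernández-Val and Kowalski (2015) adapt it to censored outcomes. Most recently, Wang (2026) estimates
$$Y=\max\{X'\beta(U)+R\alpha(U)+m(V,U),\,0\}$$
with heteroskedasticity in both equations. The first step of that estimator computes $V$ as the rank of $R$ given the instruments. It relies on independence between $V$ and the instruments, which is often hard to defend.

Wang's model holds over a whole range of quantile levels, with the same $V$ at each. That paper uses the link across levels to handle censoring. But the link also means that the outcome equation carries its own information about $V$. We ask whether this information can take the place of the first step, and how many levels it takes to replace an instrument.

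Earlier work relaxes instrument validity in other ways. Klein and Vella (2010), Lewbel (2012), Escanciano, Jacho-Chávez and Lewbel (2016) and Gao and Wang (2023) drop the exclusion restriction, but require the remaining regressors to be exogenous. Closest to us in aim, Liu et al. (2023) let both exclusion and independence fail. They use heteroskedasticity of the outcome, together with selection bias that is homogeneous on the odds ratio scale. Zhou et al. (2024) remove confounding with several conditionally independent outcomes. Puli, Perotte and Ranganath (2020) study a confounder that is a *known* function of the observables. Here there is one censored outcome, the confounder is an unknown function of the observables, and its dependence on them is not modeled.

Our main contribution is an order condition. It gives the number of quantile levels that suffices when the control variable has dimension $k$ and $e$ possibly endogenous variables are excluded.

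| Effects | Levels that suffice | $k=1$, endogenous instrument | $k=1$, no instrument |
|---|---|---|---|
| Linear | $2k+1-e$ | 2 | 3 |
| Nonparametric additive | $(k+1)(k+1-e)$ | 2 | 4 |

The linear count is sharp for all $k$ and $e$. The additive count is sharp when $k=1$ or $e=k$. The price is a curvature condition on $m$. It holds generically, but it fails when $V$ only shifts the location of the outcome, as with jointly normal errors. Second, we construct a $\sqrt n$-normal estimator that estimates neither $V$ nor $m$. For $k=1$ its second step is a least squares regression. Lastly, both the exclusion and the exogeneity of a single instrument become refutable.

Some of our tools have precedents. Eliminating an index by comparing derivatives across equations is familiar from collective household models (Bourguignon, Browning and Chiappori, 2009). The number $2k+1$ echoes Anderson and Rubin (1956). Section 4 borrows from web geometry, as we explain there.

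Section 2 presents the order condition and the estimator, and Section 3 the limit theory. Section 4 treats additive effects, Section 5 works through four designs, and Section 6 concludes. All proofs are in the Appendix.

## 2 Identification and Estimation

Two settings show why one may want to do without instrument exogeneity.

**Engel curves.** Total expenditure is often instrumented by earnings. Separability of preferences supports excluding earnings from the budget share equation. It does not make earnings independent of the taste for spending, since households with that taste may choose to work more. This is the case $k=e=1$.

**Production functions.** In the proxy approach of Olley and Pakes (1996), productivity is an unknown function of inputs and a proxy, and it is correlated with all of them. When that function depends on every input, a mean regression cannot separate it from the input coefficients (Ackerberg, Caves and Frazer, 2015). Several quantile regressions can, if productivity also affects the dispersion or shape of output.

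**Notations:** $\nabla$ denotes a Jacobian and $\operatorname{col}$ a column space. A box is a product of open intervals.

### 2.1 Model and identification

Let $S=(R',X')'\in\mathbb R^d$ be the included regressors and $Z$ a possibly empty vector of excluded variables. Put $W=(S',Z')'\in\mathbb R^p$ and $\theta=(\alpha',\beta')'$. The model is
$$Y=\max\{Y^*,0\},\tag{2.1}$$
$$Y^*=S'\theta(U)+m(V,U),\qquad U\mid W\sim U(0,1),\tag{2.2}$$
$$V=v(W)\in\mathbb R^k.\tag{2.3}$$
The right side of (2.2) is continuous and strictly increasing in $U$. The unknown functions $v$ and $m(\cdot,\tau)$ are continuously differentiable. The vector $W$ has a positive density on an open set $\mathcal W$. Discrete covariates can be conditioned on.

Equation (2.3) holds for any triangular first stage $R=m_R(X,Z,V)$ that is smoothly invertible in $V$. We place no restriction on the law of $V$ given $(X,Z)$.

A *structure* is a triple $(\theta,m,v)$ as above. A parameter is *identified* if it has the same value in every structure with the same $k$ that generates the law of $(Y,W)$. Competing structures need not satisfy the assumptions below.

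Fix a finite set $\mathcal T\subset(0,1)$ of levels. Write $Q_\tau(w)$ for the $\tau$-th quantile of $Y$ given $W=w$, and stack these in $Q(w)$. Let $\mathcal O\subset\mathcal W$ be a nonempty open set on which they are all positive. It may be arbitrarily small, so no level has to be free of censoring over the whole support.

**Definition.** A continuously differentiable map $\mu$ from an open subset of $\mathbb R^k$ to $\mathbb R^L$, $L\ge k$, is *curved* if $\det(C\nabla\mu)\neq0$ on a dense set for every $k\times L$ matrix $C$ of rank $k$.

For $k=1$, this says that no nontrivial linear combination of the coordinates of $\mu$ is constant on an interval.

**Assumption ID1 (Identification).**

(i) (Relevance) *On $\mathcal O$, $N(w)=\nabla v(w)$ has rank $k$ and $\nabla_z v(w)$ has rank at least $e$, where $0\le e\le k$.*

(ii) (Curvature) *For some $\mathcal T_0\subset\mathcal T$ with $L$ elements, the map $(m(\cdot,\tau))_{\tau\in\mathcal T_0}$ is curved on $v(\mathcal O)$.*

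(iii) (No Collinearity) *If $a\in\mathbb R^d$ satisfies $(a',0')\xi=0$ for all $\xi\in\ker N(w)$ and all $w\in\mathcal O$, then $a=0$.*

Part (iii) says that no linear combination of the included regressors is locally a function of $V$ throughout $\mathcal O$. Such a condition is needed even when $V$ is observed, because a function of $V$ can be absorbed into $m$. It is automatic when $e=k$. Part (ii) is generic in the following sense.

**Proposition 1.** *For $L\ge k$ there is an analytic $\mu^*:\mathbb R^k\to\mathbb R^L$ with this property: for every analytic $\mu$ on a connected open set, $\mu+t\mu^*$ is curved for all but finitely many $t$.*

To see the idea, take $k=e=1$ with scalar $R$ and $Z$. Differentiation gives
$$\nabla_rQ_\tau=\alpha(\tau)+\frac{\nabla_r v}{\nabla_z v}\,\nabla_zQ_\tau .$$
Theorem 1 of Wang (2026) obtains the ratio from the first stage. But the ratio does not depend on $\tau$, so a second level eliminates it:
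$$\nabla_rQ_{\tau_1}\nabla_zQ_{\tau_2}-\nabla_rQ_{\tau_2}\nabla_zQ_{\tau_1}=\alpha(\tau_1)\nabla_zQ_{\tau_2}-\alpha(\tau_2)\nabla_zQ_{\tau_1}.$$
This is an exact linear relation among identified functions. Curvature keeps the two functions on the right from being collinear.

In general, let $\mathbb B$ be the space of $|\mathcal T|\times p$ matrices whose excluded columns are zero. Let $B_0\in\mathbb B$ have rows $(\theta(\tau)',0')$, and let $A(w)$ have rows $\nabla_v m(v(w),\tau)$. On $\mathcal O$, the Jacobian $D=\nabla Q$ satisfies
$$D(w)-B_0=A(w)N(w),\qquad\text{so}\qquad \operatorname{rank}\{D(w)-B_0\}\le k.\tag{2.4}$$

**Theorem 1.** *Under the model (2.1)–(2.3), let Assumption ID1 hold with*
$$L+e\ge 2k+1.\tag{2.5}$$
*Then $B_0$ is the only $B\in\mathbb B$ with $\operatorname{rank}\{D(w)-B\}\le k$ on $\mathcal O$. Hence $\theta(\tau)$ and $m(v(w),\tau)$ are identified for all $\tau\in\mathcal T$ and $w\in\mathcal O$.*

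Each excluded variable is thus worth one quantile level, whether or not it is exogenous. Once $L$ curved levels are found, any other level that is uncensored on $\mathcal O$ can be added to $\mathcal T$. The next result shows that no choice of curved control function lowers the count.

**Theorem 2.** *Let $0\le e\le k$ and $L=2k-e$. Take any $L$ levels and any curved map $\mu$ into $\mathbb R^L$. There are two triangular structures, both satisfying Assumption ID1, that generate the same uncensored data and have different coefficients on $R$. In both, the control function at these levels equals $\mu$ up to additive constants.*

Sharpness refers to a guarantee that covers all first stages. Particular first stages may need fewer levels.

**Remark 1.** Suppose some $\tau\in\mathcal T$ is uncensored on the whole support, as under Wang's initial condition. Then $m(V,\tau)=Q_\tau(W)-S'\theta(\tau)$ is an identified function of the observables. Instrument exogeneity requires it to be independent of $(X,Z)$. Exogeneity is therefore refutable with a single instrument.

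### 2.2 Jacobian Rank Estimation

The Jacobian rank (JR) estimator imposes (2.4) on an estimate of $D$. Fix a weight $\omega\ge0$ that integrates to one and has compact support $\mathcal K\subset\mathcal W$. Set $\mathcal O=\{\omega>0\}$. Fix also $0<\underline y<\bar y$ that bracket the quantiles on $\mathcal K$. The weight plays the role of a subsample selector.

*Step 1: reduced form estimation*

Let $\kappa$ be a kernel, $\bar\kappa(t)=\int_{-\infty}^t\kappa$, and $K(u)=\prod_{j=1}^p\kappa(u_j)$. Define
$$\hat F_\tau(y,w)=\frac1{nh_n^p}\sum_{i=1}^n\Big\{\bar\kappa\Big(\frac{y-Y_i}{h_n}\Big)-\tau\Big\}K\Big(\frac{w-W_i}{h_n}\Big).\tag{2.6}$$
Let $\hat Q_\tau(w)$ be the root of $\hat F_\tau(\cdot,w)$ in $[\underline y,\bar y]$, and put $\hat D=\nabla\hat Q$. With probability approaching one, this root exists, is unique and is smooth on $\mathcal K$. Otherwise set $\hat D=0$.

*Step 2: distributional effects estimation*

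Let $\Lambda(M)$ be the vector of all minors of order $k+1$ of a matrix $M$. For a compact set $\mathcal B\subset\mathbb B$, define
$$\hat B\in\arg\min_{B\in\mathcal B}\int\big\|\Pi\Lambda(\hat D-B)(w)\big\|^2\omega(w)\,dw.\tag{2.7}$$
In general $\Pi$ is the identity. When $k=1$ and $L\ge3$, we may instead let $\Pi$ subtract the $\omega$-weighted mean. This removes the only term of a $2\times2$ minor that is quadratic in $B$, because that term does not vary with $w$. Then (2.7) is a least squares regression of minors of $\hat D$ on entries of $\hat D$, with one intercept per minor.

## 3 Asymptotic Properties

Let $f_W$ be the density of $W$, and put $F_\tau(y,w)=\{\Pr(Y\le y\mid W=w)-\tau\}f_W(w)$. For $y>0$, the joint density of $(Y,W)$ is $f=\partial F_\tau/\partial y$.

**Assumption A1.** *The data are an i.i.d. sample from (2.1)–(2.3). Assumption ID1 and (2.5) hold, and $B_0$ is interior to $\mathcal B$ relative to $\mathbb B$.*

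**Assumption A2.** *The weight $\omega$ is continuously differentiable on $\mathbb R^p$. For $\tau\in\mathcal T$ and $w\in\mathcal K$, $\underline y<Q_\tau(w)<\bar y$. On a neighborhood of $[\underline y,\bar y]\times\mathcal K$, the functions $f_W$ and $F_\tau$ have $\ell+1$ continuous derivatives, and $f>0$.*

**Assumption A3.** *The kernel is twice continuously differentiable, is supported on $[-1,1]$, and has order $\ell$. Moreover $nh_n^{2\ell}\to0$ and $nh_n^{2p+4}/\ln^2n\to\infty$.*

Assumption A3 can be met when $\ell>p+2$. Conditions of this kind are usual for average derivatives and kernel plug-in estimators (Chaudhuri, Doksum and Samarov, 1997; Newey and McFadden, 1994).

Write $b$ for the vector of free entries of $B$. Let $\dot\Lambda_w$ be the derivative of $\Lambda$ at $A(w)N(w)$. Define the matrices $G(w)$ and $\Gamma$ by
$$G(w)b=(\Pi\dot\Lambda[B])(w),\qquad\Gamma=\int G'G\,\omega .$$
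When $\Gamma$ is invertible, define vectors $\Psi_{\tau j}(w)$ and $\phi_\tau(w)$ by
$$\omega(w)\Gamma^{-1}G(w)'\dot\Lambda_w[H]=\sum_{\tau,j}\Psi_{\tau j}(w)H_{\tau j}\ \text{ for all } H,\qquad \phi_\tau=-\sum_j\frac{\partial\Psi_{\tau j}}{\partial w_j}.$$

**Theorem 3.** *Let Assumptions A1–A3 hold. Then $\Gamma$ is positive definite, and*
$$\sqrt n(\hat b-b_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_p(1),\qquad \psi_i=\sum_{\tau\in\mathcal T}\phi_\tau(W_i)\,\frac{\tau-1\{Y_i\le Q_\tau(W_i)\}}{f(Q_\tau(W_i),W_i)} .$$
*Hence $\sqrt n(\hat b-b_0)\Rightarrow N(0,\Sigma)$, where $\Sigma=E\psi_i\psi_i'$ is positive definite.*

For inference, draw bounded i.i.d. weights $\varsigma_i\ge0$ with mean and variance one, independently of the data. Multiply the $i$-th summand of (2.6) by $\varsigma_i$, repeat both steps, and call the result $\hat b^\dagger$.

**Theorem 4.** *Let Assumptions A1–A3 hold. Given the data, the law of $\sqrt n(\hat b^\dagger-\hat b)$ converges weakly in probability to $N(0,\Sigma)$.*

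These results give a test of exclusion. Move $Z$ into $S$, use $2k+1$ curved levels, and test whether its coefficients vanish. Assumption ID1(iii) must then hold for the enlarged $S$.

## 4 Extension: Nonparametric Additive Structure

One might suspect that Theorem 1 rests on linearity in $S$. It does not. Replace (2.2) by
$$Y^*=\sum_{j=1}^d g_j(S_j,U)+m(V,U),\tag{4.1}$$
with every $g_j$ unknown. In this section, all structures have infinitely differentiable $g_j(\cdot,\tau)$, $m(\cdot,\tau)$ and $v$.

**Assumption ID2 (Identification).** *Assumption ID1(i)–(ii) holds. If the gradient of a smooth function $\sum_{j\le d}\delta_j(s_j)$ is orthogonal to $\ker N(w)$ throughout a box in $\mathcal O$, then the function is constant on that box.*

The last condition is a local form of the one that Newey, Powell and Vella (1999) use when $V$ is identified by an instrument. It rules out additive functions of the regressors that are also functions of $V$.

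**Theorem 5.** *Under the model (2.1), (4.1) and (2.3), let Assumption ID2 hold with*
$$L\ge(k+1)(k+1-e).$$
*Then $\partial g_j(s_j,\tau)/\partial s_j$ is identified for all $j\le d$, $\tau\in\mathcal T$ and $w\in\mathcal O$.*

When $e=k$, the last condition in Assumption ID2 is automatic, so Theorem 2 shows that this count is sharp. For $k=1$ and $e=0$, sharpness needs a new example.

**Theorem 6.** *For $k=1$, $e=0$ and $L=3$, there are two triangular structures that satisfy Assumption ID2 and generate the same uncensored data. In one of them $R$ has no effect. In the other, its effect is nonzero and nonlinear.*

For $k=1$ and $p=2$, two competing structures give a linear relation among functions of $r$, $x$, $v$ and a rival control $\tilde v$. In web geometry this is an abelian relation of a planar 4-web. The classical bound of Lie and Bol allows at most three independent relations when the four foliations are transverse; see Pereira and Pirio (2015). Theorem 5 extends this count to controls of any dimension and needs no transversality. Its proof uses Abel's device of reducing a functional equation to an ordinary differential equation. The example in Theorem 6 is an instance of Abel's addition theorem, but we verify it directly.

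## 5 Analytical Illustrations

We report no simulations. The following designs have $k=1$ and can be analyzed exactly.

**Design I (location control).** Let $V=(R-h(Z))/\sigma(Z)$ with $\sigma$ bounded, and let $m(v,\tau)=\rho v+c(\tau)$ with $\rho>0$. Example 1 and the simulation designs of Wang (2026) have a control function of this form. No two levels are curved. For small $t$, the control $\tilde V=\rho V-tR$ is increasing in $R$ and gives an equivalent structure with coefficient $\alpha(\tau)+t$. So instrument independence cannot be treated as a normalization.

The heterogeneity is nevertheless identified if $\nabla_zv\ne0$. In any equivalent structure $\tilde B$, the matrix $D-\tilde B$ has rank one, and an excluded column is a nonzero multiple of $(1,\dots,1)'$. All its columns therefore have that direction. This identifies every difference $\alpha(\tau)-\alpha(\tau')$.

**Design II (Student errors).** Suppose the outcome error has the conditional law given $V$ of a bivariate $t_\nu$ distribution with correlation $0<|\rho|<1$. Then
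$$m(v,\tau)=\rho v+\sqrt{(1-\rho^2)(\nu+v^2)/(\nu+1)}\;t_{\nu+1}^{-1}(\tau).$$
Any two levels are curved, since $1$, $v$ and $\sqrt{\nu+v^2}$ are linearly independent on every interval. A relevant excluded variable identifies $\theta(\tau)$, however it is related to $V$.

**Design III (two levels, no instrument).** Let $V>X>0$, $R=2XV-X^2$ and $Y^*=V+V^2\Phi^{-1}(U)$, so that $R$ has no effect. With $\tilde V=V-X$, the same variables satisfy
$$R=2X\tilde V+X^2,\qquad Y^*=X+R\,\Phi^{-1}(U)+\tilde V+\tilde V^2\Phi^{-1}(U).$$
Now $\alpha(\tau)=\Phi^{-1}(\tau)$. Both structures have a location-scale first stage and two curved levels. This is the simplest case of the failure in Theorem 2.

**Design IV (tail dependence on the control).** Let $m(v,\tau)=(1-\tau)^{-v}$ for $v>0$. Distinct exponentials are linearly independent, so every finite set of levels is curved. Let $R=h(X)+\sigma(X)V$. Wherever $\nabla\sigma\ne0$, the direction of $\nabla v$ changes with $r$, which gives Assumption ID1(iii). Three levels then identify all coefficients, with no instrument and with $X$ endogenous too.

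## 6 Conclusion

When a control function model holds at several quantile levels, those levels can substitute for instruments. In the linear model the requirement is exactly $L+e\ge2k+1$, and the coefficients remain estimable at the $\sqrt n$ rate. For nonparametric additive effects, four levels replace one instrument and three do not.

The approach needs continuous regressors, additivity in the control function, and curvature. Our inference is pointwise, and it should not be trusted near Design I, where identification is weak. We have not determined the sharp additive count when $k\ge2$ and $e<k$.

# Appendix

## A.1 Proofs

A superscript $\circ$ keeps only the rows in $\mathcal T_0$. Coordinates $j\le d$ are called included.

**Lemma A.1.** *Let $\mu$ be curved and $P\subset\mathbb R^L$ a subspace. On a dense open set, $\nabla\mu$ is injective and*
$$\dim(P\cap\operatorname{col}\nabla\mu)\le\max\{0,\dim P+k-L\}.$$
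*Under Assumption ID1(i)–(ii), the same holds for $A^\circ(w)$ on a dense open subset of $\mathcal O$.*

*Proof.* Choose a subspace $P'$ of dimension $L-k$ that contains $P$ or is contained in it. Let $C$ be a $k\times L$ matrix with kernel $P'$. Where $\det(C\nabla\mu)\ne0$, the matrix $\nabla\mu$ is injective and its column space meets $P'$ only at zero. This gives the bound. The map $v$ is a submersion, so it is continuous and open, and preimages of dense open sets are dense and open. ∎

**Lemma A.2.** *Let Assumption ID1 and (2.5) hold, and let $\Delta\in\mathbb B$. Each of the following implies $\Delta=0$:*

(a) *$\operatorname{rank}(\Delta+AN)\le k$ on $\mathcal O$;*

(b) *$\Delta\ker N\subset\operatorname{col}A$ on $\mathcal O$.*

*Proof.* For a set $J$ of at most $k+1-e$ included indices, let $P_J$ be the span of the corresponding columns of $\Delta^\circ$. By (2.5), $\dim P_J\le L-k$. By Lemma A.1, there is a dense open set on which $A^\circ$ is injective and $P_J\cap\operatorname{col}A^\circ=\{0\}$ for all such $J$. Fix $w$ in this set.

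Put $M=\Delta+AN$ in case (a) and $M=N$ in case (b). In both cases $M$ has rank at most $k$, it has $e$ independent excluded columns, and $\Delta\ker M\subset\operatorname{col}A$. Extend those $e$ columns to a basis of $\operatorname{col}M$ made of columns of $M$, indexed by $I$. Expressing a column $i\notin I$ in this basis gives a null vector supported on $I\cup\{i\}$. These vectors span $\ker M$, and each has at most $k+1-e$ nonzero included coordinates.

Let $\xi$ be one of them and write $\Delta\xi=Aa$. Then $A^\circ a=\Delta^\circ\xi$ lies in some $P_J$. Hence $a=0$ and $\Delta\xi=0$. In case (a) it follows that $AN\xi=0$, so $N\xi=0$. Thus $\ker M\subset\ker N$, with equality because $\dim\ker M\ge p-k$.

In both cases, therefore, $\Delta\ker N(w)=\{0\}$ on a dense set. Since $N$ is continuous with constant rank, this holds on all of $\mathcal O$. Assumption ID1(iii), applied to each row, gives $\Delta=0$. ∎

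**Proof of Proposition 1.** By the Cauchy–Binet formula, $\det(C\nabla\mu)$ is a nontrivial linear combination of the $k\times k$ minors of $\nabla\mu$. An analytic map on a connected set is therefore curved if these minors are linearly independent functions.

Take $\mu^*_l(v)=\exp(a_l'v)$ with $a_l=(2^l,2^{2l},\dots,2^{kl})'$. The minor on rows $I$ is a nonzero constant, by Vandermonde's formula, times $\exp(\sum_{l\in I}a_l'v)$. Different sets $I$ give different exponents, so these minors are independent. The Gram determinant of the minors of $\nabla(\mu+t\mu^*)$ over a small ball is a polynomial in $t$. Its leading coefficient is the Gram determinant for $\mu^*$, which is positive. So it has finitely many zeros. ∎

**Proof of Theorem 1.** Since $D-B=(B_0-B)+AN$, the first claim is Lemma A.2(a).

Let $(\tilde\theta,\tilde m,\tilde v)$ generate the same law, and let $\tilde B$ be its coefficient matrix. Then
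$$Q_\tau(w)=\max\{s'\tilde\theta(\tau)+\tilde m(\tilde v(w),\tau),0\}$$
for almost all $w$, and by continuity for all $w$. On $\mathcal O$ the maximum does not bind. So $D-\tilde B$ factors through $\mathbb R^k$, and $\tilde B=B_0$. Finally, $m(v(w),\tau)=Q_\tau(w)-s'\theta(\tau)$ on $\mathcal O$. ∎

**Proof of Theorem 2.**

*Step 1. Coordinates.* By Lemma A.1, we can choose $v^*$ and $\tilde v^*$ at which $\nabla\mu$ is injective, with column spaces that meet in dimension at most $2k-L$. The two column spaces then span $\mathbb R^L$. So $\Xi(v,\tilde v)=\mu(v)-\mu(\tilde v)$ is a submersion near $(v^*,\tilde v^*)$. At that point its derivative has a kernel $E_Z\subset\mathbb R^{2k}$ of dimension $e$.

Choose a $k$-dimensional subspace $E_R$ that meets each of $E_Z$, $\mathbb R^k\times\{0\}$ and $\{0\}\times\mathbb R^k$ only at zero. A generic subspace will do. Extend it to a complement $E_S$ of $E_Z$. Let $z:\mathbb R^{2k}\to\mathbb R^e$ be linear with kernel $E_S$. Let $\Theta$ be an invertible $L\times L$ matrix whose first $k$ columns span $\nabla\Xi\,E_R$. Put $s=\Theta^{-1}\Xi$, and let $r$ be its first $k$ coordinates.

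Then $w=(s,z)$ is a local coordinate system. On a small ball $\mathcal W=\mathcal O$,
$$\mu(v(w))=\Theta s+\mu(\tilde v(w)).\tag{A.1}$$

*Step 2. The assumptions.* At the base point, the $r$-directions span $E_R$. So $\nabla_rv$ and $\nabla_r\tilde v$ are nonsingular on a small ball, and both first stages are triangular.

A nonzero $z$-direction $(\dot v,\dot{\tilde v})$ satisfies $\nabla\mu(v)\dot v=\nabla\mu(\tilde v)\dot{\tilde v}$. By injectivity, both components are nonzero. Hence $\nabla_zv$ and $\nabla_z\tilde v$ have rank $e$.

If $a's$ is locally a function of $v$, then $a'\Theta^{-1}\nabla\mu(\tilde v)=0$ on an open set. Curvature forces $a=0$. The same argument applies with $v$ and $\tilde v$ exchanged.

*Step 3. All quantile levels.* Let $\lambda_1,\dots,\lambda_L$ be the Lagrange polynomials for the given levels. Multiply row $l$ of (A.1) by $\lambda_l(U)$, sum over $l$, and add $c(1+U)$ to both sides. For large $c$, the common value is positive and strictly increasing in $U$. Take it as $Y^*$, with $W$ uniform on the ball. The two sides are then two structures for the same data. Their coefficient matrices at the given levels are $0$ and $\Theta$. ∎

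**Lemma A.3.** *Let Assumptions A1–A3 hold. Then $\sup_{\mathcal K}\|\hat D-D\|=o_p(n^{-1/4})$. For every continuous $\phi$ on $\mathbb R^p$ that vanishes outside $\mathcal K$,*
$$\int\phi\,(\hat Q_\tau-Q_\tau)=\frac1n\sum_{i=1}^n\phi(W_i)\frac{\tau-1\{Y_i\le Q_\tau(W_i)\}}{f(Q_\tau(W_i),W_i)}+o_p(n^{-1/2}).$$
*The same holds for the bootstrap version under the joint law, with the $i$-th summand multiplied by $\varsigma_i$.*

*Proof.* Drop the subscript $\tau$. Let $\epsilon_n$ be the largest error of $\hat F$ and its first derivatives on $[\underline y,\bar y]\times\mathcal K$.

The mean of $\hat F$ is the convolution of $F$ with a product kernel of order $\ell$. So all these biases are $O(h_n^\ell)$. Each summand and its first derivatives are $O(h_n^{-p-1})$, with variance and Lipschitz constant $O(h_n^{-p-2})$. Bernstein's inequality on a grid of polynomial size gives
$$\epsilon_n=O_p\Big(h_n^\ell+\sqrt{\ln n/(nh_n^{p+2})}\Big)=o_p(n^{-1/4}).$$

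With probability approaching one, $\partial_y\hat F$ is bounded away from zero and $\hat F$ changes sign on $[\underline y,\bar y]$, for all $w\in\mathcal K$. The root is then unique and smooth, and $\hat Q-Q=O(\epsilon_n)$. Since $\nabla\hat Q=-\nabla_w\hat F/\partial_y\hat F$ at $(\hat Q,w)$, also $\nabla\hat Q-\nabla Q=O(\epsilon_n)$. The mean value theorem gives, uniformly on $\mathcal K$,
$$\hat Q(w)-Q(w)=-\frac{\hat F(Q(w),w)}{f(Q(w),w)}+O(\epsilon_n^2).$$

Put $\chi(w)=\phi(w)/f(Q(w),w)$ on $\mathcal K$, and $\chi=0$ elsewhere. The integral of the leading term against $\phi$ is the sample mean of
$$\zeta_{ni}=\int\chi(W_i+h_nu)\Big\{\tau-\bar\kappa\Big(\frac{Q(W_i+h_nu)-Y_i}{h_n}\Big)\Big\}K(u)\,du .$$
These variables are uniformly bounded. They converge almost surely to $\zeta_i=\chi(W_i)(\tau-1\{Y_i\le Q(W_i)\})$, because $\Pr\{Y=Q(W),\,W\in\mathcal K\}=0$. Moreover $E\zeta_i=0$, and $E\zeta_{ni}=O(h_n^\ell)=o(n^{-1/2})$ because $F(Q(w),w)=0$. Hence $n^{-1/2}\sum_i(\zeta_{ni}-\zeta_i)\to0$ in mean square.

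Bounded independent weights with mean one leave all these bounds valid. ∎

**Proof of Theorem 3.**

*Step 1. $\Gamma$ is positive definite.* Suppose $AN$ has rank $k$ at $w$, as it does on a dense set. Changes of basis bring it to the form $\operatorname{diag}(I_k,0)$ and act on the minors by an invertible linear map. At that matrix, the first-order terms of the minors of order $k+1$ are the entries of the lower right block. Hence $\dot\Lambda_w[\Delta]=0$ exactly when $\Delta\ker N\subset\operatorname{col}A$.

If $\dot\Lambda_w[\Delta]=0$ on $\mathcal O$, we may apply Lemma A.2(b), whose proof uses the inclusion only where $A^\circ$ is injective. This gives $\Delta=0$ and settles the case where $\Pi$ is the identity.

Now let $k=1$ and $L\ge3$, and suppose that $\dot\Lambda_w[\Delta]$ is constant on $\mathcal O$. Its block for columns $i$ and $j$ is the exterior product
$$c_{ij}=A(w)\wedge\{N_i(w)\Delta_j-N_j(w)\Delta_i\}.$$
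So $A(w)\wedge c_{ij}=0$ for all $w$. If $c_{ij}\ne0$, this confines $A(w)$ to a fixed plane, which contradicts curvature at three or more levels. The constant is therefore zero, and again $\Delta=0$.

*Step 2. Consistency.* The population criterion has its only zero at $B_0$. When $\Pi$ is the identity, this is Theorem 1. In the centered case, the criterion equals $(b-b_0)'\Gamma(b-b_0)$. By Lemma A.3 the sample criterion converges uniformly on $\mathcal B$. Hence $\hat b\to_p b_0$.

*Step 3. Linearization.* Put $\varrho_n=\sup_{\mathcal K}\|\hat D-D\|+\|\hat b-b_0\|$. Since $\Lambda$ is a polynomial and $\Lambda(D-B_0)=0$,
$$\Pi\Lambda(\hat D-\hat B)=\Pi\dot\Lambda[\hat D-D]-G(\hat b-b_0)+O(\varrho_n^2)$$
uniformly on $\mathcal K$. The derivative of the left side with respect to $b$ is $-G+O(\varrho_n)$. The operator $\Pi$ is an orthogonal projection in $L^2(\omega)$ that fixes $G$. So the first-order condition reads
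$$\Gamma(\hat b-b_0)=\int\omega\,G'\dot\Lambda[\hat D-D]+O(\varrho_n^2).$$
With Step 2 and Lemma A.3, this gives $\varrho_n=o_p(n^{-1/4})$.

The functions $\Psi_{\tau j}$ are continuously differentiable and vanish outside $\mathcal K$. Integration by parts gives, for any continuously differentiable vector function $q$,
$$\Gamma^{-1}\int\omega\,G'\dot\Lambda[\nabla q]=\sum_\tau\int\phi_\tau q_\tau.\tag{A.2}$$
Take $q=\hat Q-Q$ and apply Lemma A.3. This yields the representation. The $\psi_i$ are bounded with mean zero, so the central limit theorem applies.

*Step 4. $\Sigma$ is positive definite.* Given $W\in\mathcal K$, the indicators in $\psi_i$ have covariance matrix $[\min(\tau,\tau')-\tau\tau']$, which is positive definite. So $a'\Sigma a=0$ implies $a'\phi_\tau\equiv0$ for every $\tau$. For $q(w)=Bw$ with $B\in\mathbb B$, the left side of (A.2) equals $b$. Hence $a'b=0$ for all $b$, and $a=0$. ∎

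**Proof of Theorem 4.** Repeat Steps 2 and 3 above with the weighted version of Lemma A.3, and subtract the original representation. This gives
$$\sqrt n(\hat b^\dagger-\hat b)=\frac1{\sqrt n}\sum_{i=1}^n(\varsigma_i-1)\psi_i+o_p(1)$$
under the joint law. By Markov's inequality, the remainder is also negligible conditionally on the data, in probability. Given the data, the summands are independent, bounded and centered, and their average variance converges almost surely to $\Sigma$. Lindeberg's theorem completes the proof. ∎

**Proof of Theorem 5.** Take an equivalent structure with components $\tilde g_j$. Let $\Delta_j(s_j)$ stack $g_j(s_j,\tau)-\tilde g_j(s_j,\tau)$ over $\mathcal T$, and put $\Delta(w)=\sum_{j\le d}\Delta_j(s_j)$. As in Theorem 1,
$$M=\nabla\Delta+AN$$
has rank at most $k$ on $\mathcal O$. We show that every box in $\mathcal O$ contains a smaller box on which $\nabla\Delta=0$. The theorem then follows by continuity.

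*Step 1. Two vector fields.* Shrink the box so that $A^\circ$ is injective and $M$ has constant rank. Shrink it further so that one index set $I$, containing $e$ excluded indices, gives a basis of $\operatorname{col}M$ throughout. As in Lemma A.2, $\ker M$ is spanned by smooth fields $\eta$ supported on $I\cup\{i\}$, $i\notin I$. Each has at most $k+1-e$ included coordinates that are not identically zero.

For $j\le d$, the set where every vector in $\ker N$ has $j$-th coordinate zero is closed. It has empty interior, since otherwise the function $s_j$ would violate Assumption ID2. So at some point $\ker N$ contains a vector whose included coordinates are all nonzero. Project this vector onto $\ker N(w)$ and shrink the box. We obtain a smooth field $\xi(w)\in\ker N(w)$ with $\xi_j\ne0$ for all $j\le d$. Let $\partial$ denote differentiation along $\xi$. Then $\partial v=0$, so $\partial A=0$.

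*Step 2. A differential relation.* Fix one of the fields $\eta$ and define
$$y=(\nabla\Delta^\circ)\eta=-A^\circ N\eta .$$
Suppose that $y$ is not identically zero. Pass to a box on which $y\ne0$ and each $\eta_j$ vanishes either everywhere or nowhere. Let $J$ be the set of included indices with $\eta_j\ne0$, so that $1\le|J|\le k+1-e$.

Since $\partial A^\circ=0$, every $\partial^ty$ lies in $\operatorname{col}A^\circ$. Let $c$ be the largest integer for which $y,\partial y,\dots,\partial^{c-1}y$ are independent at some point of the box. Then $1\le c\le k$. Shrink the box so that they are independent throughout. By maximality, $\partial^cy$ is a linear combination of them, with smooth coefficients.

Write $\gamma_j(s_j)$ for the derivative of $\Delta_j^\circ$, so that $y=\sum_{j\in J}\eta_j\gamma_j$. By Leibniz's rule, this linear dependence takes the form
$$\sum_{j\in J}\sum_{t=0}^{c}a_{jt}(w)\,\gamma_j^{(t)}(s_j)=0,\qquad a_{jc}=\eta_j\xi_j^c\ne0,\tag{A.3}$$
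with smooth scalar coefficients $a_{jt}$.

*Step 3. Confinement to a fixed subspace.* Fix $w^*$ in the box and let
$$P=\operatorname{span}\{\gamma_j^{(t)}(s_j^*):j\in J,\ 0\le t\le c\}.$$
Relation (A.3) at $w^*$ gives $\dim P\le|J|(c+1)-1$.

Take $j\in J$ and vary $s_j$ alone, starting from $w^*$. The terms of (A.3) with other indices stay in $P$. In the quotient $\mathbb R^L/P$, therefore, $\gamma_j$ solves a homogeneous linear differential equation of order $c$. Its leading coefficient never vanishes and its initial values are zero. Hence $\gamma_j$ takes values in $P$ on the whole $j$-th side of the box.

It follows that $y,\dots,\partial^{c-1}y$ lie in $P\cap\operatorname{col}A^\circ$ throughout the box. Lemma A.1 now gives $c\le\dim P+k-L$. Therefore
$$L\le(k+1-e)(c+1)-1+k-c=(k-e)(c+1)+k\le(k+1)(k+1-e)-1,$$
a contradiction.

*Step 4. Conclusion.* So $y\equiv0$ on the box of Step 1, for each field $\eta$. Injectivity of $A^\circ$ gives $N\eta=0$. Thus $\ker M\subset\ker N$, with equality by dimension. Hence $(\nabla\Delta)\ker N=\{0\}$ on that box. Assumption ID2, applied to each coordinate of $\Delta$, gives $\nabla\Delta=0$ there. ∎

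**Proof of Theorem 6.** Let $v>\tilde v$ be the two roots in $t$ of $(t-r)(t-x)=1$. Then $v+\tilde v=r+x$ and $v\tilde v=rx-1$, so
$$v^2+\tilde v^2=r^2+x^2+2,\qquad v^3+\tilde v^3=r^3+x^3+3(r+x).$$
With $\mu(t)=(t,t^2,t^3)'$ and $g(t)=(t,\,t^2+1,\,t^3+3t)'$, these identities say that
$$\mu(v)=g(r)+g(x)-\mu(\tilde v).\tag{A.4}$$
Both $\mu$ and $-\mu$ are curved.

For either root $t$, implicit differentiation gives $\nabla_rt=(t-x)/(2t-r-x)>0$. So both first stages are triangular. It also gives
$$\ln\frac{\nabla_rt}{\nabla_xt}=\ln(t-x)^2=\pm2\operatorname{arsinh}\frac{r-x}{2}.$$
Suppose a nonconstant $\delta_1(r)+\delta_2(x)$ had its gradient parallel to $\nabla t$ on a box. On a smaller box, this logarithm would equal $\ln|\delta_1'(r)|-\ln|\delta_2'(x)|$, whose mixed derivative is zero. That is impossible, because $\operatorname{arsinh}$ is not affine on any interval. So Assumption ID2 holds for both roots.

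Finally, apply Step 3 of the proof of Theorem 2 to (A.4) on a bounded box. The left side gives a structure in which $R$ has no effect. The right side gives one in which its effect at the three levels is $g(r)$. ∎
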